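# Is maximum clique still easy when the graph does not fit in memory?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Walteros and Buchanan traced the ease of many real-life maximum clique instances to their small clique-core gap $g:=(d+1)-\omega$, where $d$ is the degeneracy and $\omega$ is the clique number. Their algorithm stores the whole graph. How far can its memory be reduced by rereading the input? We prove an unconditional lower bound that holds even when $g=0$. Suppose that the adjacency lists of an $n$-vertex graph of degeneracy at most $D<n$ arrive in adversarial order. A randomized algorithm that computes $\omega$ in $p\le\frac14\log\log D$ passes needs $nD^{(1-o(1))/(2^p-1)}$ bits of memory, as $D\to\infty$. The same bound holds for finding a maximum clique when the $d$-core is itself that clique. In particular, $n\operatorname{polylog}(n)$ bits require $\Omega(\log\log n)$ passes. This number of passes is tight: for every constant gap, $O(\log\log n)$ passes over the adjacency lists suffice with that much memory, if running time is not restricted.

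**Keywords** maximum clique; clique-core gap; degeneracy; $k$-core; streaming; lower bounds; communication complexity.

## 1 Introduction

The maximum clique problem is easy on graphs whose clique number $\omega$ is close to the degeneracy bound $d+1$. Walteros & Buchanan (2020) solve it in time $1.28^g n^{O(1)}$, where $g:=(d+1)-\omega$ is the *clique-core gap*, and they find that $g\le2$ on more than half of their test graphs. Some instances are easier still. If the $d$-core is a single clique, then repeatedly deleting a vertex of minimum degree uncovers it in linear time.

These procedures, however, need access to all $m$ edges. Memory has been a concern for this problem since Abello et al. (1999) searched for cliques in a telephone call graph. One can trade memory for additional passes over the input file, but passes are expensive. Indeed, Walteros and Buchanan report that reading an instance often costs more than solving it.

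Does a small gap also make the problem easy in this sense? Is some constant number of passes enough to get by with roughly $n$ bits, at least when $g=0$? In this paper, we show that it is not.

To do so, we construct graphs with $g=0$ and degeneracy at most $D$ on which $p\le\frac14\log\log D$ passes require $nD^{(1-o(1))/(2^p-1)}$ bits. The bound allows randomization and uses no complexity assumption. Table 1 lists its first few values. Since $m\le nD$, its first column says that a one-pass algorithm can do little better, in the worst case, than to store the graph.

Table 1: Lower bounds on memory when $g=0$, omitting factors $D^{o(1)}$.

| Passes | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Degeneracy at most $D$ | $nD$ | $nD^{1/3}$ | $nD^{1/7}$ | $nD^{1/15}$ |
| Any degeneracy | $n^2$ | $n^{4/3}$ | $n^{8/7}$ | $n^{16/15}$ |

We also show that the exponent of $D$ does decay exponentially with the number of passes when the gap is constant. Thus, with $n\operatorname{polylog}(n)$ bits and unrestricted running time, $\Theta(\log\log n)$ passes over the adjacency lists are necessary and sufficient.

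**Our Contributions.** In Section 2, we define the model and review earlier work. In Section 3, we construct the hard graphs and prove the lower bound (Theorem 1). In Section 4, we give the algorithm that matches its number of passes (Theorem 2). In Section 5, we conclude with open problems.

## 2 Background

We consider simple graphs on the vertex set $[n]:=\{1,\dots,n\}$. The closed neighborhood of $v$ is $N[v]$. The *distance* between vertex sets $S$ and $S'$ is the size of their symmetric difference $S\triangle S'$. Logarithms are in base 2, and $\tilde O$ hides powers of $\log n$.

### 2.1 Degeneracy and Cores

The *$k$-core* of a graph is its largest subgraph of minimum degree at least $k$, if there is one. Deleting a vertex of degree less than $k$ does not change it. The *degeneracy* $d$ is the largest $k$ for which the $k$-core exists. The vertices can be ordered so that each has at most $d$ neighbors to its right (Lick & White 1970). Hence $\omega\le d+1$.

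### 2.2 Maximum Clique in Graph Streams

In an *adjacency-list stream* (see McGregor et al. 2016), the vertices arrive one at a time, each with all of its neighbors. The order is adversarial and is the same in every pass. An algorithm makes at most $p$ passes and keeps at most $s$ bits on every input, and its output is read from its final state. Its running time is unrestricted. Lower bounds in this model also hold for *edge streams*, in which the edges arrive individually in adversarial order.

For general graphs in edge streams, maximum clique requires $\Omega(n^2/p)$ bits (Halldórsson et al. 2012, Abboud et al. 2021). Computing the degeneracy requires $\Omega(n^2)$ bits in one pass (Bera et al. 2020) and $n^2/p^3$ bits, up to logarithmic factors, in $p$ passes (Assadi et al. 2024a). These theorems make no promise about the gap. In the other direction, one-pass coloring algorithms can locate near-cliques whose size is close to the *maximum degree* (Assadi et al. 2022, Flin & Halldórsson 2026). We know of no earlier superlinear multi-pass lower bound for graphs of constant gap.

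### 2.3 Hierarchical Embeddings

The work closest to ours is by Assadi et al. (2024b). They prove that finding a *maximal independent set* in an edge stream requires $n^{1+1/(2^p-1)-o(1)}$ bits, matching an algorithm of Ahn et al. (2015). We borrow their recursive packing of small instances into a large one, their graph product, and their balancing of the parameters. The packing goes back to Behrend (1946) and Ruzsa & Szemerédi (1978).

Our problem imposes two new requirements. The recursion must keep the gap at zero, and it must remain hard when each edge is seen from both endpoints. The selector in Section 3 meets both. We also need a lower bound for a single output bit. We obtain it by a direct argument that combines pointer chasing (Nisan & Wigderson 1993, Guha & McGregor 2008) with the conditioning and cut-and-paste method of Bar-Yossef et al. (2004).

### 2.4 Probabilistic Tools

We write $\mathrm{TV}$ for total variation distance and use four standard facts.

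1. **Rectangles.** In a deterministic blackboard protocol, the inputs consistent with a transcript prefix form a product set, with one factor per player. A player's factor changes only when that player speaks. In particular, independent inputs remain independent given the prefix.

2. **Information.** Let $O,Z_1,\dots,Z_N$ be independent, with each $Z_i$ uniform, and let $\Pi$ be a random string of $L$ bits. Let $\delta_i$ be the TV distance from uniform of the law of $Z_i$ given $(O,\Pi)$. By Pinsker's inequality and the chain rule,
$$\mathbb E\sum_i\delta_i^2\le\sum_i I(Z_i;\Pi\mid O)\le L.$$

3. **Affinity.** If $\phi=\sum_\pi\sqrt{\mu(\pi)\mu'(\pi)}$, then $1-\phi\le\mathrm{TV}(\mu,\mu')\le\sqrt{2(1-\phi)}$.

4. **Sampling.** Let $T$ contain each vertex independently with probability $\alpha$, and let $0<\tau\le r$. By Bernstein's inequality, a fixed set $Y$ satisfies
$$\Big|\,|Y\cap T|/\alpha-|Y|\,\Big|\le\tau(1+|Y|/r)\tag{1}$$
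except with probability at most $2\exp(-\alpha\tau^2/(3r))$.

## 3 A New Lower Bound for Maximum Clique

In this section, we define a game on a forest and encode it as a graph with gap zero.

**The game.** The forest has $b_0$ roots, at depth 0, and its leaves have depth $p$. A node of depth $j-1$ has $q_jb_j$ children, divided into $q_j$ *groups* of size $b_j$. Every internal node $x$ has a *pointer* $Z_x$ that names one of its groups. The roots are *live*, and so are the children in the group named by a live node. Thus, there are $B_j:=b_0\cdots b_j$ live nodes of depth $j$.

Player $j$ holds the pointers at depth $j$, for $0\le j<p$. Two more players, Alice and Bob, each hold one bit for every leaf. A leaf is *full* if both of its bits are 1. In each of $p$ rounds, the players write on a blackboard in the order Alice, Bob, $p-1,\dots,0$. They wish to detect a live full leaf.

**The graphs.** We build a graph $G_x$ for every node $x$, starting with the leaves. If $x$ has depth $j$, then $G_x$ has $n_j$ vertices, divided into $4+2(p-j)$ *layers*. Alice, Bob, and players $p-1,\dots,j$ own two layers each. We maintain the following property.

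> (P) The layers and edges of $G_x$ depend only on $j$, except for edges that join the two layers of one player. These depend only on $x$ and that player's input.

For a leaf, put a vertex $u_i$ in layer $i$, for $i\in[4]$. Alice owns layers 1 and 2, and Bob owns layers 3 and 4. Join each of $u_1,u_2$ to each of $u_3,u_4$. Add the edge $u_1u_2$ if Alice's bit is 1, and $u_3u_4$ if Bob's bit is 1, as in the $K_4$ gadget of Czumaj & Konrad (2020). Finally, add a disjoint triangle to layer 1. Thus $n_p=7$.

For the internal nodes, fix positive integers $h$ and $t_1,\dots,t_p\le h$, and let $I:=[2^h]^h$. The squared Euclidean norm takes at most $h4^h\le8^h$ values on $I$. So we can fix a set $\Sigma\subseteq I$ of at least $|I|/8^h$ vectors of equal norm. Let
$$q_j:=|I|^{t_j},\qquad b_j:=|\Sigma|^{t_j}.$$

Consider a node $x$ of depth $j-1$. Write $t=t_j$, and let $\kappa\le2p+2$ be the number of layers of each child. Label the children by the pairs $(z,a)\in I^t\times\Sigma^t$, where $z$ is the group. We write $z^\ell$ for the $\ell$-th block of $h$ coordinates of a vector $z$.

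**embed**$(x)$

1. at each *site* $(i,u)\in[\kappa]\times[(\kappa+1)2^h]^{ht}$, place a copy of the children's layer $i$, with its internal edges;
2. for each child $y=(z,a)$, add the edges between layers of $G_y$ to the copies on its *line* $\{(i,z+ia):i\in[\kappa]\}$; call the result the *host*, and let $w$ be its number of vertices;
3. add a clique $P$ made of disjoint *cells* $P(\ell,c)$ of size $w$, one for each $\ell\in[t]$ and $c\in I$;
4. join $P(\ell,c)$ to all host vertices at the sites $(i,u)$ with $u^\ell\in c+i\Sigma$;
5. add a clique $Q$ of size $|P|+w$ and join it to all host vertices;
6. for $z=Z_x$, join $Q$ to the *selected* cells $P(1,z^1),\dots,P(t,z^t)$.

For $i\le\kappa$, layer $i$ of $G_x$ consists of the copies at the sites $(i,\cdot)$. The sets $P$ and $Q$, which form the *selector*, are the two layers of player $j-1$. Only step 6 uses $Z_x$, so (P) is preserved.

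The final graph $G$ is the disjoint union of the graphs of the roots, padded to $n$ vertices with isolated vertices owned by player 0.

### 3.1 Illustration of the Construction

For intuition, take $p=2$ and a single root, and ignore factors $n^{o(1)}$. Give the root $n^{2/3}$ groups of $n^{2/3}$ children. Each child has $n^{1/3}$ vertices and $n^{2/3}$ leaves.

In the first pass, player 1 holds $n^{4/3}$ pointers and does not yet know which of them matter. With much less memory than that, almost all of them stay hidden. In the second pass, Alice and Bob may know the root's $n^{2/3}$ live children, but they still face $n^{4/3}$ possible leaves below them. They learn which leaves are live only after their last turn.

### 3.2 Analysis of the Construction

Let $J$ be the union of $Q$ and the selected cells. It is a clique of size $|Q|+tw$. Let $F$ be the disjoint union of the graphs $G_y$ for $y$ in group $Z_x$.

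**Lemma 1** *Repeatedly deleting vertices of degree less than $|J|$ reduces $G_x$ to the complete join of $J$ and $F$.*

*Proof.* Let $z=Z_x$, and call a site *covered* if it lies on a line of group $z$. We first show that the covered sites induce $F$.

Two sites in different layers lie on at most one line, and the lines of one group are disjoint. Suppose that a line $(z'',a'')$ contains covered sites $(i,z+ia)$ and $(i',z+i'a')$, where $i<i'$. Subtracting gives $(i'-i)a''=i'a'-ia$, that is,
$$a'=\tfrac{i}{i'}\,a+\big(1-\tfrac{i}{i'}\big)a''.$$
These three vectors have equal norm, so strict convexity gives $a=a'=a''$, and then $z''=z$. Hence no other group adds an edge between covered sites.

Now we delete vertices. A vertex in an unselected cell has degree less than $|P|+w\le|J|$, so delete all such vertices. A site $(i,u)$ is covered exactly when $u^\ell\in z^\ell+i\Sigma$ for every $\ell$. So the vertices at covered sites are adjacent to all of $J$, while every other host vertex misses an entire selected cell. Such a vertex now has degree at most $(|J|-w)+(w-1)$ and can be deleted too. □

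**Lemma 2** *There is a number $d_0$, independent of the players' inputs, with the following properties.*

1. *If no leaf is full, then $d(G)=d_0$ and $\omega(G)=d_0+1$.*
2. *If exactly one leaf is full, and it is live, then $d(G)=d_0+1$ and the $(d_0+1)$-core is a clique on $d_0+2$ vertices. It consists of that leaf's $u_1,\dots,u_4$ and selector vertices.*

*Proof.* We prove the same statement for each $G_x$, treating $x$ as the root, with $d_0$ depending only on the depth of $x$. For a leaf, it holds with $d_0=2$. It passes to disjoint unions of graphs of the same depth, such as $F$.

For an internal node and $k\ge0$, Lemma 1 lets us compute the $(|J|+k)$-core in the join of $J$ and $F$. A subgraph of minimum degree at least $|J|+k$ must meet $F$, and its part in $F$ has minimum degree at least $k$. Conversely, a $k$-core of $F$ has at least $k+1$ vertices, so adding $J$ gives minimum degree at least $|J|+k$.

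Therefore $d(G_x)=|J|+d(F)$, and the highest core of $G_x$ is obtained from that of $F$ by adding $J$. Since $\omega(G_x)\ge|J|+\omega(F)$, the gap stays zero. □

### 3.3 Analysis of the Game

We use two input distributions. In $\nu_0$, the pointers are uniform. Each leaf $x$ has a uniform bit $Z_x$ and a uniform *owner*, Alice or Bob. The owner receives $Z_x$, and the other player receives 0. All of these choices are independent, and no leaf is full.

We also draw a path $x_0,\dots,x_p$, unseen by the players. Here $x_0$ is a uniform root, and $x_j$ is a uniform member of group $Z_{x_{j-1}}$ of $x_{j-1}$. The distribution $\nu_1$ is obtained by then making $x_p$ full.

**Lemma 3** *Let $M:=\min_{j\in[p]}B_jq_j$. Consider a deterministic $p$-round protocol whose messages have fixed lengths and whose transcript $\Pi$ has $L\le M/(10^4p^2)$ bits. The laws of $(x_p,\Pi)$ under $\nu_0$ and $\nu_1$ are at TV distance less than $0.3$.*

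*Proof.* First we work under $\nu_0$. Let $O$ be the list of owners. Given $O$, the players' inputs are independent.

Let $\Pi_0$ be empty. For $0<j<p$, let $\Pi_j$ be the transcript through player $j$'s message in round $j$. Let $\Pi_p$ be the transcript through Bob's message in round $p$. For a node $x$ of depth $j$, let $\delta(x)$ be the TV distance from uniform of the law of $Z_x$ given $(O,\Pi_j)$. Put $\eta_j:=\mathbb E\,\delta(x_j)$, so that $\eta_0=0$. We claim that
$$\eta_j\le\eta_{j-1}+\sqrt{L/M}.\tag{2}$$

Condition on $(O,\Pi_j)$. This fixes $\delta$ at depths $j-1$ and $j$. The node $x_{j-1}$ depends only on the inputs of players $0,\dots,j-2$ and on unseen random choices. By Fact 1, it is independent of the input of player $j-1$. It takes each value with probability at most $1/B_{j-1}$, since this is true even given all inputs.

Player $j-1$ does not speak between the ends of $\Pi_{j-1}$ and $\Pi_j$. So, given also $x_{j-1}=x$, the pointer $Z_x$ is still at distance $\delta(x)$ from uniform. Since $0\le\delta\le1$, replacing it by a uniform pointer changes the expectation of $\delta(x_j)$ by at most $\delta(x)$. After the replacement, $x_j$ takes each value with probability at most $1/(B_{j-1}q_jb_j)\le1/M$. By Jensen's inequality,
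$$\mathbb E[\delta(x_j)\mid O,\Pi_j]\le\mathbb E[\delta(x_{j-1})\mid O,\Pi_j]+\Big(\frac1M\sum_{y\text{ of depth }j}\delta(y)^2\Big)^{1/2}.$$
Taking expectations and using Fact 2 proves (2). Hence $\eta_p\le0.01$.

Now we compare $\nu_0$ and $\nu_1$. Let $\Xi$ consist of $x_p$ and the owners of all other leaves. Let $\mu_{\alpha\beta}$ be the law of the transcript, given $\Xi$, when Alice's and Bob's bits at $x_p$ are overwritten by $\alpha$ and $\beta$.

Alice and Bob are silent after $\Pi_p$, and their inputs are independent of $x_p$ given $(O,\Pi)$. So $\delta(x_p)$ is also the distance from uniform of $Z_{x_p}$ given $(O,\Pi,x_p)$. Given $\Xi$ and that Alice owns $x_p$, Bayes' rule shows that its mean is
$$\sum_\pi\frac{\mu_{00}(\pi)+\mu_{10}(\pi)}2\cdot\frac{|\mu_{00}(\pi)-\mu_{10}(\pi)|}{2(\mu_{00}(\pi)+\mu_{10}(\pi))}=\tfrac12\mathrm{TV}(\mu_{00},\mu_{10}).$$
The case of Bob is symmetric, and thus
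$$\mathbb E\big[\mathrm{TV}(\mu_{00},\mu_{10})+\mathrm{TV}(\mu_{00},\mu_{01})\big]=4\eta_p.\tag{3}$$

Conditioning on $\Xi$ fixes the pointers along one path and leaves the players' remaining inputs independent. By Fact 1, the probability $\mu_{\alpha\beta}(\pi)$ is the product of a factor depending on $(\alpha,\pi)$ and a factor depending on $(\beta,\pi)$. Hence $\mu_{00}\mu_{11}=\mu_{01}\mu_{10}$ pointwise, and Fact 3 gives
$$\mathrm{TV}(\mu_{00},\mu_{11})\le\sqrt{2\,\mathrm{TV}(\mu_{01},\mu_{10})}.$$
By (3) and Jensen's inequality, the right side has mean at most $\sqrt{8\eta_p}$.

Given $\Xi$, the transcript has law $\mu_{11}$ under $\nu_1$, and law $\frac12\mu_{00}+\frac14\mu_{10}+\frac14\mu_{01}$ under $\nu_0$. By (3), the latter is at mean distance at most $\eta_p$ from $\mu_{00}$. The total distance is at most $\eta_p+\sqrt{8\eta_p}<0.3$. □

**Theorem 1** *For every $\varepsilon>0$, the following holds for all sufficiently large $D$, all $n>D$, and all integers $1\le p\le\frac14\log\log D$. A randomized $p$-pass algorithm on adjacency-list streams needs at least*
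$$n\,D^{(1-\varepsilon)/(2^p-1)}$$
*bits to perform either of these tasks with probability at least $2/3$ on every admissible input:*

1. *compute $\omega$ on $n$-vertex graphs with $d\le D$ and $g=0$;*
2. *given $d$, find a maximum clique in $n$-vertex graphs with $d\le D$ whose $d$-core is a single clique.*

*Proof.* First we choose the parameters. Let
$$h:=\lceil(\log D)^{1/3}\rceil,\qquad\Lambda:=(40p)^{h^2},\qquad\theta:=D^{1/(2^p-1)},\qquad k:=\theta/\Lambda^4.$$
We have $\log\theta\ge(\log D)^{3/4}$, whereas $p\log\Lambda\le(\log D)^{2/3+o(1)}$. So $\Lambda^p=\theta^{o(1)}$ uniformly in $p$, and $k\ge1$.

In **embed**, $w\le(2p+3)^{h^2}q_jn_j$ and $n_{j-1}=2w(1+t_j2^{h^2})\le8^{h^2}w$. Thus, whenever $t_j\le h$,
$$n_{j-1}\le\Lambda q_jn_j\qquad\text{and}\qquad b_j\ge q_j/\Lambda.\tag{4}$$

For $j=p,\dots,1$, let $t_j$ be the least positive integer for which $q_j=2^{h^2t_j}\ge kn_j$. Then $q_j\le\Lambda kn_j$. We claim that
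$$\Lambda^2kn_j\le(7\Lambda^2k)^{2^{p-j}}.$$
This holds for $j=p$. If it holds for some $j\ge1$, then $kn_j\le\theta^{2^{p-1}}\le D\le2^{h^3}$, so $t_j\le h$. Now (4) gives $\Lambda^2kn_{j-1}\le(\Lambda^2kn_j)^2$, which completes the induction.

In particular, $n_0\le(49\Lambda^2k)^{2^p-1}\le D$. Take $b_0:=\lfloor n/n_0\rfloor$. Every component of $G$ has at most $D$ vertices, so $d\le D$. By (4), $b_jn_j\ge n_{j-1}/\Lambda^2$, and therefore $B_jn_j\ge n/(2\Lambda^{2p})$. It follows that $B_p\ge3$ and
$$M\ge k\min_jB_jn_j\ge\frac{n\theta}{2\Lambda^{2p+4}}=n\theta^{1-o(1)}.$$

Now consider an algorithm with $s$ bits of memory. By (P), each player can produce the adjacency lists of that player's vertices. Order the stream as Alice, Bob, $p-1,\dots,0$. The players simulate the algorithm by writing its state on the blackboard, using $p(p+2)s\le3p^2s$ bits. If $s\le M/(3\cdot10^4p^4)$, then Lemma 3 applies to every fixing of the algorithm's random bits. So the probability of any event determined by $x_p$ and the output differs by less than $0.3$ between $\nu_0$ and $\nu_1$.

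For task 1, both distributions are admissible by Lemma 2. The output is $d_0+2$ with probability at least $2/3$ under $\nu_1$ and at most $1/3$ under $\nu_0$, a contradiction.

For task 2, give the algorithm the value $d_0+1$. Consider the event that its output meets Alice's and Bob's layers in exactly the vertices $u_1,\dots,u_4$ of $x_p$. By Lemma 2, this has probability at least $2/3$ under $\nu_1$. Under $\nu_0$, given the whole input, $x_p$ is uniform among $B_p$ leaves whose graphs are vertex-disjoint. The event then has probability at most $1/B_p\le1/3$, again a contradiction.

Hence $s>M/(3\cdot10^4p^4)\ge n\theta^{1-\varepsilon}$. □

**Remark 1 (The instances are as easy as possible)** The graphs in task 2 have a $d$-regular $d$-core, and every minimum degree ordering ends with their maximum clique. They therefore belong to both of the linear-time classes in Section 4.1 of Walteros & Buchanan (2020).

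## 4 A Matching Number of Passes

In this section, we give an algorithm that is told bounds $d\le D<n$ and $g\le\gamma$, where $D\ge1$. We assume that $n$ is sufficiently large. For the analysis only, fix a maximum clique $K$ and a degeneracy ordering. Let $N^+[v]$ consist of $v$ and its right-neighbors, so that $|N^+[v]|\le d+1$. Let $\operatorname{miss}(v,S):=|S\setminus N[v]|$.

**Definition 1 (large, near-clique)** *Let $\sigma$ be a positive integer. A set $S$ is $\sigma$-large if $|S|\ge d+1-\sigma$. It is a $\sigma$-near-clique if $\operatorname{miss}(v,S)\le\sigma$ for all but at most $\sigma$ vertices $v\in S$.*

**Definition 2 (cover)** *For a positive integer $R\le n$, an $R$-cover is a list of at most $50n/R+1$ cliques, stored in $O(n\log^2n)$ bits. Each of them is $R$-large, and one is within distance $R$ of $K$.*

The algorithm repeatedly refines a cover. Its *regions* and their *exceptions* are defined in Section 4.2. Let $\lambda:=\lceil\log(51n)\rceil$.

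**stream**$(G,D,\gamma,j)$

1. let $\mathcal C:=\{\emptyset\}$, which is an $R$-cover for $R:=D+1$;
2. let $r:=15\lambda R$ and compute the regions of $\mathcal C$ (Lemma 6);
3. if $r>(\gamma+1)\log^{30}n$ and fewer than $j$ refinements have been made, refine $(\mathcal C,R)$ (Lemma 7) and go to step 2;
4. store all exceptions in one pass, and return a largest clique that lies in a region.

### 4.1 The Structure of Large Cliques

Suppose that $\operatorname{miss}(v,S)\le\sigma$ and that at most $2\sigma$ vertices of $S$ precede $v$. Then $|S\setminus N^+[v]|\le3\sigma$. If $S$ is also $\sigma$-large, then $|S\cap N^+[v]|\ge d+1-4\sigma$, and so
$$|N^+[v]\setminus S|\le4\sigma\qquad\text{and}\qquad|N^+[v]\triangle S|\le7\sigma.\tag{5}$$

**Lemma 4** *A $\sigma$-near-clique has at most $d+1+3\sigma$ vertices. A list of $\sigma$-large $\sigma$-near-cliques at pairwise distances greater than $14\sigma$ has at most $n/\sigma+1$ members. This list, or its restriction to any vertex subset, can be stored in $O(n\log^2n)$ bits.*

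*Proof.* If a $\sigma$-near-clique $S$ has at least $2\sigma$ vertices, then at least $\sigma$ of its first $2\sigma$ vertices satisfy the assumptions above. This gives the size bound.

By (5), different members of the list yield disjoint sets of such vertices. At most one member has fewer than $2\sigma$ vertices. This gives the count.

Store the first member explicitly. Store each later one by the index of its nearest predecessor in the list and their symmetric difference, as in the greedy tree of Imase & Waxman (1991). For $x=2^i\sigma\le n$, the members whose stored difference has size in $(14x,28x]$ are pairwise more than $14x$ apart. There are at most $n/x+1$ of them, so their differences contain $O(n)$ vertices in total. Summing over $i$ gives $O(n\log n)$ vertices. Restriction to a subset cannot increase any distance. □

**Lemma 5** *Let $C$ be a $\sigma$-large clique, and let $W$ be a set of vertices $v\notin C$ with $\operatorname{miss}(v,C)\le\sigma$. Then all but $6\sigma$ vertices $v\in W$ satisfy $|N^+[v]\triangle C|\le7\sigma$, and $G[W]$ has at most $6\sigma|W|$ edges.*

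*Proof.* Call $v\in W$ *late* if more than $2\sigma$ vertices of $C$ precede it. The other vertices satisfy (5) with $S=C$.

A late vertex is a right-neighbor of at least $\sigma$ of the first $2\sigma$ vertices of $C$. Each of these has at most $d+1-(|C|-2\sigma)\le3\sigma$ right-neighbors outside $C$. So at most $6\sigma$ vertices are late.

Within $W$, a late vertex has only late right-neighbors, and any other vertex has at most $4\sigma$ right-neighbors by (5). This bounds the number of edges. □

### 4.2 Analysis of the Algorithm

**Lemma 6** *Given an $R$-cover $\mathcal C$, let $r=15\lambda R$. One pass and $\tilde O(n)$ bits suffice to compute a list of regions $(C,W)$, with $C\in\mathcal C$ and $W\cap C=\emptyset$, and the values $\operatorname{miss}(v,C)$ for $v\in W$, such that*

1. *$\operatorname{miss}(v,C)\le r$ for all $v\in W$;*
2. *some region has $K\subseteq C\cup W$ and $|K\triangle C|\le r$;*
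3. *the sizes $|W|$ sum to $O(n\log n)$.*

*Proof.* Call two members of $\mathcal C$ adjacent if their distance is at most $14R$. We cluster this graph by ball growing (Awerbuch & Peleg 1990, Linial & Saks 1993). Among the remaining members, grow a ball until the next step would at most double it. Make the ball a cluster of the current color, set its boundary aside, and continue until no member remains. At least half of the members are now colored. Repeat with a new color on those set aside. This gives clusters of radius at most $\lambda$ in at most $\lambda+1$ colors, and clusters of the same color are nonadjacent.

For a cluster with center $C$, let $W$ contain each $v\notin C$ with $\operatorname{miss}(v,C')\le R$ for some $C'$ in the cluster. This can be tested when $v$ arrives. Since $|C\triangle C'|\le14\lambda R$, property 1 holds. If $|C'\triangle K|\le R$, then every $v\in K$ has $\operatorname{miss}(v,C')\le R$, which gives property 2.

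For property 3, consider $v\in W$ with witness $C'$. There are three cases: $v\in C'\setminus C$; or $v$ is one of the at most $6R$ vertices excluded by Lemma 5 for $C'$; or $|N^+[v]\triangle C'|\le7R$. For a fixed $v$, the last case occurs in at most one cluster of each color. So the total is at most $(r+6R)|\mathcal C|+(\lambda+1)n=O(n\log n)$. □

The *exceptions* of a region are the edges inside $W$ and the nonadjacent pairs between $W$ and $C$. They determine $G[C\cup W]$. By Lemmas 5 and 6, a region has at most $7r|W|$ exceptions, so there are $O(rn\log n)$ in total.

The refinement step describes sets by a few sampled vertices and tries all descriptions, in the spirit of Goldreich et al. (1998).

**Lemma 7** *Suppose that the regions are known and that $r>(\gamma+1)\log^{30}n$. Let $\tau:=\max\{\gamma,\lceil r^{0.9}\rceil\}$. With probability $1-O(1/\log n)$, three passes and $\tilde O(n)$ bits produce an $R'$-cover with $R'=O(\tau)$.*

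*Proof.* Note that $\tau=O(r/\log^3n)$.

*Recipes.* A *recipe* consists of a region $(C,W)$, a set $A\subseteq C\cup W$ of at most $2r^{1/4}$ vertices, and an element $b\in C\cup W\cup\{\bot\}$. With $N[\bot]:=[n]$, it defines
$$f(v):=\operatorname{miss}(v,C)+r^{3/4}\big(\operatorname{miss}(v,A\setminus C)-\operatorname{miss}(v,A\cap C)\big),$$
$$X:=\{v\in C\cup W:f(v)\le4\tau\},\qquad S:=X\cap N[b].$$
There are $\exp(O(r^{1/4}\log n))$ recipes.

*The first pass.* Draw fresh, independent vertex samples $T_1$ and $T_2$ with rates $r^{-3/4}$ and $r^{-1/2}$. Store the exceptions with both endpoints in $T_1\cup T_2$. Each is stored with probability at most $4/r$. By Markov's inequality, their number is $O(n\log^2n)$ with probability at least $1-1/\log n$.

Call a recipe *available* if its vertices lie in $T_1\cup T_2$. For such a recipe, the stored data determine $S\cap T_2$ and the subgraph that it induces.

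Write $\|Y\|:=r^{1/2}|Y\cap T_2|$ and $B(S):=\{v\in S:\operatorname{miss}(v,S)>250\tau\}$. Consider the sets
$$S\triangle S',\quad S\triangle C,\quad S\setminus C,\quad C\setminus S,\quad S\setminus K,\quad S\setminus N[v],\quad B(S),$$
where $v$ ranges over all vertices and $S,S'$ over the sets of all recipes, available or not. This family does not depend on the samples. For each member, (1) fails for $T_2$ with probability at most $2\exp(-r^{0.3}/3)$. Since $r^{0.05}\ge\log^{1.5}n$, it holds for all members with probability at least $1-1/n$. In that case, every member $Y$ satisfies
$$\big|\,\|Y\|-|Y|\,\big|\le10\tau\quad\text{whenever }\min\{|Y|,\|Y\|\}\le4r,\tag{6}$$
because (1) and $\|Y\|\le4r$ imply $|Y|\le9r$.

*Some available recipe is close to $K$.* Take the region in property 2 of Lemma 6, and let $A:=(K\triangle C)\cap T_1$. Apply (1) for $T_1$ to $K\triangle C$ and to all sets $(K\setminus C)\setminus N[v]$ and $(C\setminus K)\setminus N[v]$. Each of these $2n+1$ sets has size at most $r$ and fails with probability at most $2\exp(-r^{0.05}/3)$. So, with probability at least $1-1/n$, we have $|A|\le2r^{1/4}$ and
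$$|f(v)-\operatorname{miss}(v,K)|\le4\tau\quad\text{for all }v.$$
Hence $K\subseteq X$, and every vertex of $E:=X\setminus K$ misses at most $8\tau$ vertices of $K$.

If $|E|\le200\tau$, take $b=\bot$. Otherwise, apply Lemma 5 to $K$ and $E$ with $\sigma=8\tau$. The average degree of $G[E]$ is at most $96\tau$, so at least $100\tau$ of its vertices have degree at most $192\tau$. These vertices do not depend on $T_2$, which contains one of them with probability at least $1-1/n$. Take it as $b$. Intersecting $X$ with $N[b]$ loses at most $8\tau$ vertices of $K$ and keeps at most $192\tau+1$ vertices of $E$. In both cases, we obtain an available set $S^*$ with
$$|S^*\triangle K|\le201\tau.$$

*Filtering.* Keep an available recipe only if $\|S\triangle C\|\le2r$ and $S\cap T_2$ becomes a clique after deleting some set $Z$ with $\|Z\|\le220\tau$. By (6), $S^*$ passes, with $Z=(S^*\setminus K)\cap T_2$.

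Suppose that $S$ passes. Every $v\in(S\cap T_2)\setminus Z$ has $\|S\setminus N[v]\|\le220\tau$, so $v\notin B(S)$ by (6). Thus $\|B(S)\|\le220\tau$, and (6) shows that $S$ is a $250\tau$-near-clique. Also, the estimate
$$e(S):=|C|+\|S\setminus C\|-\|C\setminus S\|$$
is within $20\tau$ of $|S|$. Let $e^*$ be the largest estimate among the recipes that pass. By Lemma 4 and $|K|\ge d+1-\tau$,
$$d+1-222\tau\le e(S^*)\le e^*\le d+1+770\tau.$$
Discard the recipes with $e(S)<e^*-1000\tau$. Then $S^*$ survives, and every survivor is a $\sigma$-large $\sigma$-near-clique for $\sigma:=1250\tau$.

Greedily choose a maximal list $\mathcal S$ of survivors with pairwise $\|S\triangle S'\|>15\sigma$. By (6), their true distances exceed $14\sigma$, and one member $S^\circ$ is within distance $15\sigma+211\tau\le16\sigma$ of $K$. By Lemma 4, $|\mathcal S|\le n/\sigma+1$, so the chosen recipes occupy $\tilde O(n)$ bits. The other recipes need not be stored: enumerate them once to find $e^*$ and once more to build $\mathcal S$.

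*The second pass.* When $v$ arrives, evaluate each chosen recipe at $v$. Maintain the sets of $\mathcal S$, restricted to the vertices seen so far, in the encoding of Lemma 4. Any one set can be decoded in $\tilde O(n)$ bits, so the encoding can be rebuilt after each vertex within the memory bound.

*The third pass.* For each $S\in\mathcal S$, build a maximal matching of its nonadjacent pairs. Namely, when an unmatched $v\in S$ arrives, match it to an unmatched non-neighbor in $S$, if there is one. Discard $S$ if its matching exceeds $16\sigma$ pairs. The matchings occupy $O(n\log n)$ bits.

The unmatched vertices of each remaining set form a $33\sigma$-large clique. Every nonadjacent pair has an endpoint outside $K$, so $S^\circ$ remains, and its clique is within distance $48\sigma$ of $K$. These cliques form an $R'$-cover for $R':=50\sigma\le R$. □

**Theorem 2** *Let $j\ge0$ be an integer. On every adjacency-list stream of an $n$-vertex graph with $d\le D$ and $g\le\gamma$, the algorithm* **stream** *returns a maximum clique with probability $1-o(1)$. It uses at most $4j+2$ passes and $\tilde O\big(n(\gamma+D^{0.95^j})\big)$ bits.*

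*Proof.* A refinement replaces $r$ by $O(\tau\log n)$, which is at most $\max\{(\gamma+1)\log^{30}n,\ r^{0.95}\}$. So there are $O(\log\log n)$ refinements, whatever the value of $j$, and all succeed with probability $1-o(1)$. The algorithm aborts if a failure would make it exceed its memory bound.

Initially $r=O(D\log n)$, so step 4 is reached with $r=\tilde O(\gamma+D^{0.95^j})$. It stores $O(rn\log n)$ exceptions. Some region contains $K$, so exhaustive search returns a maximum clique.

Each refinement takes four passes, including step 2. The final regions and their exceptions take two more. □

**Corollary 1** *Fix $\gamma\ge0$. With $\tilde O(n)$ bits and unrestricted running time, $\Theta(\log\log n)$ passes over the adjacency lists are necessary and sufficient to find, with probability at least $2/3$, a maximum clique in graphs with $g\le\gamma$.*

*Proof.* Let $D=n-1$. Theorem 2 with $j=O(\log\log D)$ gives sufficiency. By Theorem 1 with $\varepsilon=1/2$, an algorithm with at most $\lfloor\frac14\log\log D\rfloor$ passes needs at least $n2^{(\log D)^{3/4}/2}$ bits, which is not $\tilde O(n)$. □

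## 5 Conclusion

We asked how far the memory needed for maximum clique can be reduced when the clique-core gap is small. In one pass, nearly $nD$ bits are needed even when the gap is zero. Further passes help quickly, but reaching $\tilde O(n)$ bits takes $\Theta(\log\log n)$ of them for any constant gap. The obstacle is present even when the clique is the entire $d$-core. These are asymptotic, worst-case statements, and they do not predict the memory needed for any particular real-life graph.

### 5.1 Open Problems

Our algorithm evaluates many recipes while it holds one adjacency list. The lower bound carries over to edge streams, but this step does not.

**Open Problem 1** *For constant gap, do $O(\log\log n)$ passes and $\tilde O(n)$ bits suffice in edge streams?*

The exponents in Theorems 1 and 2 both decay exponentially with the number of passes, but at different rates.

**Open Problem 2** *For $g=0$ and fixed $p\ge2$, is the exponent $1/(2^p-1)$ attained?*

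Finally, enumerating the recipes can take superpolynomial time, even when $g=0$.

**Open Problem 3** *Can the bounds of Theorem 2 be achieved in time $2^{O(\gamma)}n^{O(1)}$?*
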